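# A Plug-In Universal Source for Individual Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—A universal code for tree sources can mix the candidate models, or it can select one context for each symbol, as algorithm Context does. Mixtures attain the optimal model cost on individual sequences, whereas selection has been known to attain it only on sequences drawn from a source. For binary data we construct a randomized context selection rule that needs neither the data length nor a bound on the depth. Its mean code length exceeds that of the best source on any tree with $K$ leaves by at most $(K/2+o(1))\log n$, on every individual sequence in which each word has positive lower frequency. Three converses complete the picture. No deterministic rule achieves even $O(\log n)$ on these sequences. No rule achieves the optimal coefficient uniformly over all strings. Finally, a rule confined to the models with which it competes pays a price, which for Markov orders zero and one is asymptotically $(\log n)/\sqrt{2\pi e}$. Access to needlessly long contexts removes this price.**

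***Index Terms*—Universal coding, Context algorithm, individual sequences, model selection, randomization, stochastic complexity.**

## I. Introduction

There are two ways to code data sequentially when the structure of the model is unknown. A *mixture* averages the predictions of all the candidates. A *plug-in* code chooses one candidate from the past data and uses its prediction alone. For tree sources the basic plug-in code is Rissanen's algorithm Context [2]–[4]. Weinberger, Rissanen, and Feder [1] proved that a version of it is asymptotically optimal. If a binary source $P_T$ with $K$ leaves and positive transition probabilities generates the data, then the code length $L(n)$ satisfies

$$L(n)\le-\log P_T(x^n)+\frac K2\log n+O(1)\tag{1}$$

almost surely and in the mean.

They also pointed out a shortcoming, discussed in [5]: the plug-in code violates (1) on some individual sequences. Mixtures satisfy (1) on every sequence [5]–[7]. This raises the question whether the shortcoming belongs to particular selection rules or to selection itself.

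Known results point to the second answer. Selectors are inferior to mixtures in statistical aggregation [10], and plugging in parameter estimates loses the optimal coefficient of $\log n$ when the model is wrong [11]. The switching codes of [12] are again mixtures. Randomized model selection among context trees has been studied for the number of prediction errors [13], where the worst-case regret is of order $\sqrt n$. We know of no selection rule that has been shown to keep the redundancy logarithmic against all trees on individual sequences.

We show that selection can attain the optimal coefficient. Our rule picks one context for each symbol and codes with the estimator used in [1]. The choice is random, and the random numbers are shared with the decoder. The mean code length satisfies

$$L(n)\le-\log\max_{P_T}P_T(x^n)+\frac K2\log n+o(\log n)$$

for every tree $T$ and every infinite sequence in which each word has positive lower frequency. The frequencies need not converge, and the sequence may be designed with full knowledge of the rule.

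The reason is not simply that randomization imitates mixing. A random choice between two predictions costs the average of their code lengths, which is more than the code length of their average. When the only choices are orders zero and one, we determine the unavoidable total of these differences, and it is a positive multiple of $\log n$. The loss disappears when the rule may also use contexts *longer than any in the models with which it competes*. The sampling noise in their estimates is what the rule exploits.

The result concerns what selection can achieve. The rule is defined through finite minimax problems, and we do not give an efficient implementation. Our proof is specific to the binary alphabet, and we do not know whether $o(\log n)$ can be replaced by $O(1)$.

We borrow three tools from sequential prediction: the minimax passage to random sequences [14], a second-order bound for exponential weights [15], and the analogy between regret and option pricing [16], [17].

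Section II defines selection rules, and Section III constructs ours. Section IV states the main results, whose proofs occupy Appendixes I–III. Section V finds the exact price of choosing between two models.

## II. Context Selection Rules

Let $x=x_1x_2\cdots$ be a binary sequence, and put $x_i=0$ for $i\le0$. Logarithms are natural. A context $s$ is *active* at time $t\ge0$ if $s=x_tx_{t-1}\cdots x_{t-|s|+1}$. Its sons are $s0$ and $s1$, and the empty context is $\lambda$.

Let $n_t(a|s)$ count the times $0\le i<t$ at which $s$ is active and $x_{i+1}=a$, and let $n_t(s)=n_t(0|s)+n_t(1|s)$. The maximum-likelihood and Krichevsky–Trofimov estimates of the probability of a 1 are

$$\hat p_t(s)=\frac{n_t(1|s)}{n_t(s)},\qquad p_t(s)=\frac{n_t(1|s)+1/2}{n_t(s)+1}.\tag{2}$$

We write $\ell_t(j)$ for the code length of $x_{t+1}$ under $p_t(s)$, where $s$ is the active context of depth $j$.

For a complete tree $T$ with $K$ leaves, $L_T(t)$ is the code length of $x^t$ when each symbol is coded in this way at the active leaf. Let $\hat L_T(t)=-\log\max P_T(x^t)$, the maximum being over the leaf probabilities. The subscript $k$ in place of $T$ refers to the balanced tree of depth $k$.

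At each context $s$, the first of these lengths exceeds the second by a nonnegative amount that is within 1 of $\frac12\log(n_t(s)+1)$. This is a standard consequence of Stirling's formula [6], [8]. Hence

$$0\le L_T(t)-\hat L_T(t)\le\frac K2\log(t+1)+K.\tag{3}$$

For $t\le n$ and $n\ge3$, the right-hand side is at most $2K\log n$.

A *context selection rule* assigns to each past $x^t$ a probability distribution $\pi_t$ on the depths. Its mean code length is

$$L(n)=\sum_{t<n}\sum_j\pi_t(j)\,\ell_t(j).\tag{4}$$

The mean is over the random choices only. The rule is *deterministic* if each $\pi_t$ is a point mass, as in [1]. By Jensen's inequality, $L(n)$ is at least the code length of an ordinary source. The usual converse theorems [3], [5] therefore apply, and the coefficient $K/2$ cannot be lowered.

We call $x$ *positive* if

$$\liminf_{t\to\infty}n_t(s)/t>0\quad\text{for every }s.$$

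This is an individual-sequence counterpart of the positivity assumption in [1]. We also need a finite version. We say that $x$ is $(k,\epsilon)$-*positive at time $t$* if $n_t(a|s)\ge\epsilon t$ for both symbols $a$ and all $s$ of depth $k+1$. For each $k$, a positive sequence has this property for some $\epsilon>0$ and all large $t$.

## III. A Randomized Selection Rule

The rule is assembled from rules for finite segments. Fix $k$, $\epsilon$, a prefix $x^{t_0}$ with $t_0\ge1$, and a horizon $n\ge\max(t_0,3)$. Give each tree $T$ of depth at most $k$ an *offset* $b_T\ge0$, and define the benchmark

$$\Lambda(t)=\min_T\,[L_T(t)+b_T].$$

A continuation $x^m$, $t_0\le m\le n$, is *admissible* if it is $(k,\epsilon)$-positive at all times $t_0\le t<m$. The *excess* of a rule on it is

$$[L(m)-L(t_0)]-[\Lambda(m)-\Lambda(t_0)].\tag{5}$$

Put

$$U=\log n,\quad H=\max_Tb_T,\quad G=\hat L_k(t_0)-\hat L_{k+1}(t_0),\quad\Theta=U+H+G.\tag{6}$$

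The *segment rule* minimizes the largest excess over the admissible strings, among the rules that use depths at most $\max(k,\lceil\sqrt\Theta\,\rceil)$. It solves a finite linear program. For $k=0$ we instead always use depth zero, which has zero excess on every string.

Now divide time into *phases* $[m_r,m_{r+1})$, where $m_r=2^{2^r}$, and let $U_r=\log m_{r+1}$. *Stage* $i\ge1$ consists of the phases $r_i\le r<r_{i+1}$, for a fixed increasing sequence $r_i$ specified in Appendix II. The complete rule is as follows.

1) With probability $\omega_j$, use the fixed depth $j\ge2$. With the remaining probability $\omega$, follow the current segment rule, or use depth zero before stage 1. Initially $\omega_j=4^{-j}$. At all times define $V(t)$ by
$$L(t)=\omega V(t)+\sum_j\omega_jL_j(t).\tag{7}$$

2) In phase $r$ of stage $i$, let $k(t)$ be the largest $k\le i$ for which $x$ has been $(k,1/i)$-positive throughout $[m_r,t]$. Set $k(t)=0$ if there is none.

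3) At the start of the phase, and whenever $k(t)$ drops, begin a new segment with $k=k(t)$, $\epsilon=1/i$, $n=m_{r+1}$, and $b_T=(V(t)-L_T(t))^+$. Then move probability $U_r^{-1/5}$ from $\omega_{i+1}$ to $\omega$.

4) At the end of stage $i$, move the rest of $\omega_{i+1}$ to $\omega$.

The fixed depths serve as reserves. A segment is expensive when $H+G$ is large, but in that case a deep reserve has been coding well. The transfer in step 3) uses part of its gain to pay for the segment.

## IV. Main Results

*Theorem 1:* For every positive sequence $x$ and every complete tree $T$ with $K$ leaves, the rule of Section III satisfies

$$L(n)\le\hat L_T(n)+\frac K2\log n+o(\log n).\tag{8}$$

The remainder may depend on $x$ and $T$. The theorem is derived in Appendix II from the following uniform bound, which is proved in Appendix I.

*Lemma 1:* The excess of the segment rule on every admissible string is at most $C\Theta^{3/4}$, where $C$ depends only on $k$ and $\epsilon$.

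Randomization cannot be dispensed with, whatever depths and computations are allowed.

*Theorem 2:* For every deterministic context selection rule there are a positive sequence and a tree $T$ such that

$$\limsup_{n\to\infty}\frac{L(n)-\hat L_T(n)}{\log n}=\infty.$$

Some restriction on the data is also necessary if the bound is to be uniform.

*Theorem 3:* There is a constant $c>0$ such that, for every randomized rule, there are arbitrarily long strings $x^n$ and trees $T$ with $K\in\{4,5\}$ leaves for which

$$L(n)\ge\hat L_T(n)+(K/2+c)\log n.$$

Both converses are proved in Appendix III.

## V. An Application: Choosing Between Two Models

Take $k=1$, zero offsets, a fixed $0<\epsilon<1/8$, and $t_0=\lceil\log n\rceil$. The benchmark is then the better of orders zero and one. Since $G\le t_0$, Lemma 1 gives an excess of $O((\log n)^{3/4})$.

Let $\Pi_n$ be the smallest worst-case excess, over all prefixes and admissible continuations, for rules that use only depths zero and one.

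*Theorem 4:*
$$\Pi_n=\frac{\log n}{\sqrt{2\pi e}}+O(\sqrt{\log n}).\tag{9}$$

*Proof:* Write $\Delta f=f(t+1)-f(t)$, $D=L_0-L_1$, and $\xi=\hat L_0-\hat L_1$. On admissible strings $D=\xi-\frac12\log t+O(1)$. If depth one is chosen with probability $\pi_t$, the excess is

$$D(m)^+-D(t_0)^+-\sum_t\pi_t\Delta D.$$

We construct a potential that follows $D^+$ and whose increments have the form $\pi_t\Delta D$, up to a small total error. Define the clock

$$\rho(t)=\sum_{a,b}\log n_t(a|b)-\sum_b\log n_t(b)-\sum_a\log n_t(a|\lambda)+\log t.$$

Then $\rho=\log t+O(1)$ and $\Delta\rho=O(1/t)$. Let $t_1=\lceil e^{\sqrt U}\rceil$. Suppose that $t\ge t_1$ and $\xi\le U^3$, that the active context is $b$, and that the next symbol is $a$. With

$$g=\frac{(t-n_t(b))(t-n_t(a|\lambda))}{t\,n_t(b)\,n_t(a|\lambda)},$$

expansion in $\hat p_t(0)-\hat p_t(1)=O(\sqrt{U^3/t})$ gives

$$\Delta\rho=g+O(t^{-4/3}),\qquad(\Delta D)^2=2\xi g+O(t^{-4/3}).\tag{10}$$

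Put $X=D+\rho/2+C_1$ and $\tau=U+C_2-\rho$. Choose the constants so that $\xi+1\le X\le\xi+O(1)$ and $\tau\ge1+\log(n/t)$. Then $D=X+\tau/2-a_0$ for a constant $a_0=U/2+O(1)$. With $Z$ standard normal, define

$$u(X,\tau)=E\left(\tfrac12(\sqrt{2X}+\sqrt\tau Z)^2-a_0\right)^+.$$

The heat equation becomes $u_\tau=\frac12u_X+Xu_{XX}$.

The half square in this definition is distributed as $\tau$ times a gamma variable of shape $N+\frac12$, where $N$ is Poisson with mean $X/\tau$. Differentiating this representation gives $0\le u_X\le1$ and $\partial_X^ju=O(\tau^{1-j})$ for each $j\ge2$. For fixed $\tau$, the difference $u-D^+$ is thus largest at $D=0$. Jensen's inequality and a variance bound at that point give

$$0\le u-D^+\le C\sqrt{U\tau}.\tag{11}$$

For $X\le U^3$, Taylor's formula and (10) yield

$$\Delta u=u_X\Delta D+u_{XX}(\xi-X)\Delta\rho+O(t^{-5/4}).$$

The middle term is $O(1/(t\tau))$. For $X>U^3$, both $u-D$ and $1-u_X$ are $O(e^{-cU^2})$ by the Gaussian tail bound, before and after the step. Hence, on every admissible string,

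$$u(m)-u(t_1)=\sum_{t_1\le t<m}u_X\Delta D+O(\log U).\tag{12}$$

At time $t_1$, any value $D=O(\sqrt U)$ gives

$$u=\frac U2E(Z^2-1)^++O(\sqrt U)=\frac U{\sqrt{2\pi e}}+O(\sqrt U).\tag{13}$$

For the upper bound, use depth one until $t_1$, at an excess of $O(\sqrt U)$, and then take $\pi_t=u_X$. By (11) and (12), the further excess is at most $u(t_1)-D(t_1)^++O(\log U)$. This is largest at $D(t_1)=0$, where (13) applies.

For the lower bound, repeat the word $00010111$ until $t_1$. Every word of length three has limiting frequency $1/8$ in this sequence, and $\Delta D=O(1/t)$. Thus $D(t_1)$ and the excess so far are $O(\sqrt U)$ in absolute value.

Afterwards, draw each symbol with the probability, lying between the two active estimates, that makes $D$ a martingale. Stop at time $n$, or earlier if $X>U^3$ or positivity fails.

Since $D\ge-O(U)$, the event $X>U^3$ has probability $O(U^{-2})$. Until it occurs, the probability of a 1 is within $t^{-1/3}$ of $\hat p_t(\lambda)$. The total drift of $\hat p_t(\lambda)$ is therefore $o(1)$. By Azuma's inequality, except with probability $o(1/U)$, this estimate stays near $1/2$ and the word frequencies stay near $1/8$.

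At the stopping time, (11) now gives $E(u-D^+)=O(\sqrt U)$. The sums $\sum\pi_t\Delta D$ and $\sum u_X\Delta D$ from $t_1$ onward have mean zero. By (12) and (13), the mean excess of every rule is the right-hand side of (9). ∎

## Appendix I
## Proof of Lemma 1

Let $k\ge1$. Constants $c,C>0$ depend only on $k$ and $\epsilon$. Put $B=2^{k+2}$ and $J=\lceil\sqrt\Theta\,\rceil$.

By (3), $|\Lambda-L_k|\le B\Theta/2$, so always using depth $k$ has excess at most $B\Theta$. We may therefore assume that $\Theta$ is larger than any required constant.

The excess is affine in the rule, and there are finitely many admissible strings. By the minimax theorem, it suffices to find, for each distribution $P$ on these strings, a rule with mean excess at most $C\Theta^{3/4}$.

Fix $P$, and let $\nu$ be the length of the random string. At time $t$ we condition on the past symbols and on whether $\nu>t$, and write $E_t$ and $P_t$ accordingly. All processes are frozen at $\nu$. Unmarked sums over time run over $t_0\le t<\nu$.

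Let $q_t=P_t(x_{t+1}=1)$, and define the *inefficiency* of depth $j\le J$ by

$$h_t(j)=E_t\ell_t(j)-\min_{i\le J}E_t\ell_t(i)\ge0.$$

The best reply to $P$ chooses a minimizing depth, and its mean excess is at most $B\Theta-E\sum h_t(k)$. So there is nothing to prove unless

$$E\sum_th_t(k)\le B\Theta,\tag{A1}$$

which we assume from now on.

For $|w|\le k$, let

$$\xi_w(t)=\sum_sn_t(s)\,d(\hat p_t(s)\|\hat p_t(w)),$$

where $s$ ranges over the extensions of $w$ to depth $k$, and $d$ is the binary divergence. Let $Y_w(t)$ be the sum of $\ell_i(k)-\ell_i(|w|)$ over the times $0\le i<t$ at which $w$ is active. For $|w|<k$, define the *gap*

$$\delta_w(t)=\hat p_t(w)-\hat p_t(w0).$$

For $t_0\le t<\nu$, all the estimates at depths up to $k+1$ are bounded away from 0 and 1. The chain rule, Pinsker's inequality, and the estimate preceding (3) give

$$\xi_{wa}\le\xi_w,\quad|Y_w+\xi_w|\le\frac{B\Theta}2,\quad\delta_w^2\le\frac{C\xi_w}t,\quad(\Delta Y_w)^2\le\frac{C(\xi_w+1)}t.\tag{A2}$$

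Also, $|\hat p_t(w)-\hat p_t(w1)|$ lies between $c|\delta_w|$ and $C|\delta_w|$.

*Lemma 2:* With $W=\Theta^{3/4}$, there is a rule whose excess on each admissible string is at most

$$CW+\frac CW\sum_{|w|<k}Q_w,\qquad Q_w=\sum_t\delta_w(t)^2\,1\{\xi_w(t)\le B\Theta\}.$$

*Proof:* Draw a tree $T$ with probability proportional to $e^{-(L_T+b_T)/W}$, and use its active leaf. The potential

$$\Phi=-W\log\sum_Te^{-(L_T+b_T)/W}$$

is within $CW$ of $\Lambda$. The one-step code lengths are bounded, so their mean over $T$ is at most $\Delta\Phi$ plus $C/W$ times their variance.

Compare the chosen leaf with depth $k$, one level at a time. The variance is then seen to be at most

$$C\sum_{|w|<k}\Pr(w\text{ is not internal in }T)\,(\delta_w^2+t^{-2}).$$

If $w$ is not internal in $T$, then $\hat L_T\ge\hat L_k+\xi_w$. When $\xi_w>B\Theta$, the displayed probability is therefore at most $Ce^{-\xi_w/(2W)}$. By (A2), these times contribute at most $C+CUe^{-\Theta/W}\le C'$ to the excess. The remaining times give the stated bound. ∎

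The trivial bound on $Q_w$ is $C\Theta^2$. Lemma 1 will follow from

$$EQ_w\le C\Theta^{3/2}.\tag{A3}$$

Fix $w$ with $|w|<k$. We first show that $w$, its sons, and its grandsons are all nearly efficient while $\xi_w$ is moderate. Put

$$\bar h_t=1\{w\text{ active},\ \xi_w(t)\le3B\Theta\}\sum_{j=|w|}^{|w|+2}h_t(j).$$

*Lemma 3:* $E\sum_t\bar h_t\le C\Theta$.

*Proof:* The quantity $E\sum(h_t(k+1)-h_t(k))$ is the mean increase of $L_{k+1}-L_k$, which is at most $G+CU$ by (3). Together with (A1), this settles depth $k+1$.

Now let $|f|\le k$. Take $\varphi$ equal to zero below $-5B\Theta$, with $\varphi'$ rising linearly to 1 at $-4B\Theta$ and equal to 1 thereafter. By (A2),

$$\Delta\varphi(Y_f)\le\varphi'(Y_f)\Delta Y_f+C/t.$$

Indeed, $\varphi''\le1/\Theta$, and the second-order term vanishes unless $\xi_f\le C\Theta$.

When $f$ is active, $E_t\Delta Y_f=h_t(k)-h_t(|f|)$. Since $\varphi\ge0$ and $\varphi(Y_f(t_0))\le C\Theta$, summation and (A1) give

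$$E\sum_t1\{f\text{ active}\}\,\varphi'(Y_f)\,h_t(|f|)\le C\Theta.$$

Here $\varphi'(Y_f)=1$ whenever $\xi_f\le3B\Theta$. Apply this to $w$ and its descendants, using $\xi_f\le\xi_w$. ∎

Next, the contexts of depth $J$ prevent the sequence from changing the frequencies of short words quickly. Put $t_1=t_0(32/\epsilon)^J$.

*Lemma 4:* Fix $0<\eta<1$, and let $\Theta$ be sufficiently large. There is an event $\mathcal R$ of probability at least $1-\Theta^{-2}$ on which

$$\left|n_{t'}(s)-n_t(s)-(t'-t)\frac{n_t(s)}t\right|\le\frac{C\eta t}J\tag{A4}$$

whenever $|s|\le k+1$, $t_1\le t\le t'\le(1+\eta)t$, and $t'<\nu$. The constant $C$ does not depend on $\eta$.

*Proof:* The process $L_k-L_J+2^{J+1}U$ dominates $\hat L_k-\hat L_J\ge0$. It starts below $t_0+C2^J\Theta$, and its conditional drift is at most $h_t(k)$. By (A1) and optional stopping, the event

$$\mathcal R=\{\hat L_k(t)-\hat L_J(t)\le t_04^J\text{ for all }t_0\le t\le\nu\}$$

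fails with probability at most $C\Theta2^{-J}\le\Theta^{-2}$. We work on $\mathcal R$.

Suppose that $k\le|s|<J$ and $n_t(s)\ge t_016^J$, and let $s'$ be the ancestor of $s$ at depth $k$. Pinsker's inequality gives $|\hat p_t(s)-\hat p_t(s')|\le2^{-J}$. Moreover, $|n_t(as)-n_t(a|s)|\le1$.

For $t\ge t_1$, induction on $|s|$ now gives $n_t(s)\ge\epsilon t(\epsilon/2)^{|s|-k}\ge t_016^J$. It also shows that, for $|s|=J$,

$$\log n_t(s)=\log n_t(s^\circ)+\sum_e\log\hat P_t(e)+O(J2^{-J}).$$

Here $s^\circ$ consists of the oldest $k$ symbols of $s$, the sum is over the $J-k$ subsequent transitions, and $\hat P_t$ is the empirical Markov chain of order $k$.

Counts never decrease, and $\log n_{t'}(s^\circ)-\log n_t(s^\circ)\le\eta/\epsilon$. With $\psi=\log(\hat P_{t'}/\hat P_t)$, we conclude that

$$\sum_e\psi(e)\ge-C\eta\quad\text{along every path of }J-k\text{ transitions}.\tag{A5}$$

For $|s|=k$, let $a_s=\hat p_{t'}(s)-\hat p_t(s)$, and put $\mu=\max|a_s|$. If $\mu>0$, draw a path from the chain that emits a 1 at state $s$ with probability $\hat p_t(s)-\epsilon a_s/(2\mu)$. The conditional mean of $\psi$ at $s$ is

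$$-d(\hat p_t(s)\|\hat p_{t'}(s))-\frac{\epsilon a_s}{2\mu}\big(\operatorname{logit}\hat p_{t'}(s)-\operatorname{logit}\hat p_t(s)\big)\le-\frac{2\epsilon a_s^2}\mu.$$

From step $k$ onward, each state has probability at least $(\epsilon/2)^k$. Averaging (A5) therefore gives $\mu\le C\eta/J$.

The vector $(n_t(s)/t)_{|s|=k}$ is invariant under $\hat P_t$ up to $O(1/t)$, and likewise at time $t'$. Both chains have $k$-step transition probabilities at least $\epsilon^k$, so they contract total variation. The two vectors thus differ by $O(\mu+1/t)$. The same bound follows for all $|s|\le k+1$, which proves (A4). ∎

The next lemma is the main step. If a father and a son are both efficient, then $q_t$ is near the midpoint of their estimates, so the symbols are random. The grandsons' estimates must then separate, and one of them moves away from $q_t$.

Write $\gamma_t=\sqrt t\,|\delta_w(t)|$. Call a time $t\in[t_1,\nu)$ *critical* if $\xi_w(t)\le B\Theta$ and $\gamma_t\ge4$. At such a time $\gamma_t\le C\sqrt\Theta$.

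*Lemma 5:* There are constants $\eta,\beta,c_1>0$ such that, for large $\Theta$, at every critical $t$ and with $\tau=\lfloor\eta t\rfloor$, the event

$$\mathcal G=\mathcal R\cap\{\nu>t+\tau\}\cap\Big\{\sum_{t\le r<t+\tau}\bar h_r\le\beta\gamma_t\Big\}$$

satisfies $P_t(\mathcal G)\le1-c_1$.

*Proof:* We choose $c_1$ first, then $\eta$ small, then $\beta\le\eta$ small, and finally $\Theta$ large. Other constants do not depend on $\eta$ or $\beta$. Abbreviate $\delta_r=\delta_w(r)$.

As a function of the logit $y$ of the estimate, the conditional mean code length is $\log(1+e^y)-q_ry$. On the relevant compact range this function is smooth and strongly convex, uniformly in $q_r$.

Two facts follow whenever $\xi_w(r)\le3B\Theta$. If the son $s$ of $w$ is active, then

$$\left|q_r-\frac{p_r(w)+p_r(s)}2\right|\le\frac{C\bar h_r}{|p_r(w)-p_r(s)|}+C|p_r(w)-p_r(s)|^2.\tag{A6}$$

If in addition a son $v$ of $s$ is active, and $p_r(s)$ lies between $p_r(w)$ and $p_r(v)$, then

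$$\bar h_r\ge c\,|p_r(w)-p_r(s)|\,|p_r(v)-p_r(s)|.\tag{A7}$$

*1) The gap persists.* Let $M'$ be the martingale part of $\delta_r-\delta_t$. Let $M''$ be the martingale part of the increments of $Y_w$ from time $t$ onward, counting only steps with $\xi_w\le3B\Theta$. Their variances over the window are at most $C\eta/t$ and $C\Theta$, respectively.

By Doob's inequality,

$$\max|M'|\le t^{-1/2}\quad\text{and}\quad\max|M''|\le\Theta$$

hold with probability at least $1-C\eta-C/\Theta$. Let $\mathcal G'$ be the intersection of this event with $\mathcal G$. We claim that on $\mathcal G'$, throughout the window,

$$|\delta_r-\delta_t|\le|\delta_t|/2,\qquad\xi_w(r)\le3B\Theta.\tag{A8}$$

We argue by induction on $r$. When a son $s$ of $w$ is active, let $e_r=|q_r-(\hat p_r(w)+\hat p_r(s))/2|$. Otherwise let $e_r=0$. The two estimates in (2) differ by $O(1/t)$, which is negligible next to $|\delta_t|$. As long as (A8) holds, (A6) therefore gives

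$$\sum e_r\le C\beta\sqrt t+C\Theta\le C\eta\sqrt t,\tag{A9}$$

where we used $t\ge t_1\ge e^J$.

We have $|E_r\Delta\delta|\le C(|\delta_t|+e_r)/t$. Hence

$$\delta_r=\delta_t+F_r+M'_r,\qquad F_t=0,\qquad\sum|\Delta F|\le C\eta|\delta_t|.\tag{A10}$$

Since $|M'|\le|\delta_t|/4$, the first part of (A8) holds at the next step if $\eta$ is small. For the second part, $E_r\Delta Y_w\ge-\bar h_r$, so $Y_w$ has fallen by at most $\beta\gamma_t+\Theta\le2\Theta$. Then (A2) gives $\xi_w\le2B\Theta+2\Theta\le3B\Theta$. This proves the claim.

*2) The separation of the grandsons is nearly a martingale.* Let $s=w0$ and $v=s0$, and define

$$N_r=n_r(s0)\,[\hat p_r(s0)-\hat p_r(s)]=-n_r(s1)\,[\hat p_r(s1)-\hat p_r(s)].$$

Direct calculation gives $\Delta N=u_r(x_{r+1}-\hat p_r(s))$, where

$$u_r=\left(1\{v\text{ active}\}-\frac{n_r(v)}{n_r(s)}1\{s\text{ active}\}\right)\frac{n_r(s)}{n_r(s)+1}.$$

Put $M_j=\sum_{t\le r<j}u_r(x_{r+1}-q_r)$. This is a martingale with increments bounded by 1. On $\mathcal G'$, (A9) gives

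$$N_j-N_t=M_j+\frac12\sum_{t\le r<j}u_r\delta_r+O(\eta\sqrt t).$$

By (A4), the ratio $n_r(v)/n_r(s)$ varies by $O(\eta/J)$ in the window, and all the partial sums of $u_r$ are $O(\tau/J)$. Insert (A10) and sum by parts. The terms $\delta_t+F_r$ contribute $O(\tau|\delta_t|/J)$, and $M'$ contributes at most $\tau/\sqrt t$. Since $|\delta_t|\le CJ/\sqrt t$, we obtain

$$|N_j-N_t-M_j|\le C\sqrt\eta\,\sqrt\tau\quad\text{on }\mathcal G'.\tag{A11}$$

*3) The martingale fluctuates.* Suppose that $P_t(\mathcal G)>1-c_1$, where $c_1\le1/4$. For small $\eta$ and large $\Theta$, we then have $P_t(\mathcal G')\ge1-2c_1\ge1/2$.

Let $t^*=t+\lfloor\tau/2\rfloor$. On $\mathcal G'$, the context $s$ is active at least $c\tau$ times in $[t,t^*)$, by (A4). At those times $|u_r|\ge c$ and $q_r(1-q_r)\ge\epsilon/2-e_r$. With (A9), this gives $E_tM_{t^*}^2\ge c\tau$.

Also $E_tM_{t^*}^4\le C\tau^2$. By the Paley–Zygmund inequality, for a suitable $c_1$ depending only on $\epsilon$,

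$$P_t\big(|M_{t^*}|\ge8c_1\sqrt\tau\big)\ge8c_1.$$

Let $\zeta=c_1^3/2$. By Doob's inequality, except with probability $c_1$, the martingale stays within $c_1\sqrt\tau$ of its starting value on each of the intervals of length $\lfloor\zeta\tau\rfloor$ that begin at $t$ and at $t^*$.

These two events and $\mathcal G'$ have a common outcome. Choose $\eta$ so that the error in (A11) is at most $c_1\sqrt\tau/2$. For that outcome, one of $|N_t|$ and $|N_{t^*}|$ exceeds $3c_1\sqrt\tau$. Throughout the corresponding interval, $N$ keeps its sign and $|N|\ge c_1\sqrt\tau$.

The gap also keeps its sign. Hence one fixed son of $s$ has its estimate on the side of $p_r(s)$ opposite to $p_r(w)$, at a distance of at least $c\sqrt\tau/t$. By (A4), this son is active at least $c\tau$ times in the interval. Now (A7) gives

$$\sum\bar h_r\ge c\tau\cdot|\delta_t|\cdot\frac{\sqrt\tau}t\ge c'\eta^{3/2}\gamma_t.$$

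For $\beta<c'\eta^{3/2}$, this contradicts the definition of $\mathcal G$. ∎

We can now prove (A3). At a critical time, Lemma 5 implies

$$c_1\gamma_t\le E_t\Big[\beta^{-1}\sum_{t\le r<2t}\bar h_r+C\sqrt\Theta\,\big(1\{\mathcal R^c\}+1\{\nu\le2t\}\big)\Big].$$

Divide by $t$, sum over the critical times, and take expectations. Each $\bar h_r$ receives bounded total weight, and so does the event $t<\nu\le2t$. Lemmas 3 and 4 give

$$E\sum_{t\text{ critical}}\frac{\gamma_t}t\le C\Theta.$$

Since $\delta_w^2=\gamma_t^2/t$ and $\gamma_t\le C\sqrt\Theta$, the critical times contribute at most $C\Theta^{3/2}$ to $EQ_w$. The times before $t_1$ contribute at most $C\Theta J\le C\Theta^{3/2}$, by (A2). The times with $\gamma_t<4$ contribute at most $CU$. This proves (A3), and Lemma 2 completes the proof of Lemma 1. ∎

## Appendix II
## Proof of Theorem 1

Let $C_i\ge2^{i+2}$ bound the constants of Lemma 1 for $k\le i$ and $\epsilon=1/i$. Choose the $r_i$ so large that

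$$3(i+1)C_i\le U_{r_i}^{1/20},\qquad(i+1)\sum_{r\ge r_i}U_r^{-1/5}\le4^{-i-1}.\tag{A12}$$

A phase of stage $i$ contains at most $i+1$ segments, so the reserve $\omega_{i+1}$ suffices for all the transfers. Note that $\omega\ge1/2$ at all times.

Between transfers, $V$ increases by the mean code length of the segment rule. By (7), a transfer of probability $a$ from $\omega_{i+1}$ replaces $V$ by

$$(1-\theta)V+\theta L_{i+1},\qquad\theta=\frac a{\omega+a}\in[a,2a].\tag{A13}$$

Fix a positive sequence $x$ and a tree $T$. From some stage onward, $k(t)$ is always at least the depth of $T$. We consider only these stages, and follow $R=(V-L_T)^+$.

Consider a segment that starts at $t_0$ in phase $r$ of stage $i$, and write $U=U_r$. With $V$ taken before the transfer, the choice of offsets gives

$$\Lambda(t_0)=\max\big(V,\min_{T'}L_{T'}\big)=\min_{T'}L_{T'}+H\ge\hat L_k+H.$$

By (3), $L_{i+1}\le\hat L_{k+1}+C_iU$. Thus $\Lambda(t_0)-L_{i+1}\ge H+G-C_iU$. After the transfer, (A13) gives

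$$V-\Lambda(t_0)\le-\theta\,(H+G-C_iU).$$

By Lemma 1 and (A12), the excess on the segment is at most

$$C_i\Theta^{3/4}\le C_iU^{-1/4}\Theta\le\theta\,(U+H+G).$$

Adding these two bounds, we have at every time $m$ in the segment

$$V(m)\le\Lambda(m)+3C_iU^{4/5}\le L_T(m)+b_T+3C_iU^{4/5}.$$

The offset $b_T$ is the value of $R$ before the segment. So $R$ increases by at most $3C_iU_r^{4/5}$ per segment, and by at most $U_r^{17/20}$ per phase. The $U_r$ grow geometrically, so these increases total $O((\log n)^{17/20})$ up to time $n$.

The transfer that ends stage $i$, at time $t$, increases $R$ by at most $2^{1-i}\log t$, by (3) and (A13). For any $I$, these increases total at most a constant plus $2^{2-I}\log n$ up to time $n$. Their total is thus $o(\log n)$, and hence $R(n)=o(\log n)$.

Finally, if $n$ lies in stage $i$, then (3) and (7) give

$$L(n)-L_T(n)\le R(n)+\sum_{j>i}4^{-j}\,2^{j+1}\log n=o(\log n).$$

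One more application of (3) proves (8). ∎

## Appendix III
## Proofs of Theorems 2 and 3

*Proof of Theorem 2:* We use a noisy form of Cover's adversarial sequence [9]. Let $p_t$ be the estimate selected by the rule, and put $d_t=|p_t-1/2|$. With probability $3/4$, emit the symbol that the rule considers less likely, taking this to be 0 when $d_t=0$.

Every conditional probability is at least $1/4$, so the sequence is almost surely positive.

The code length of a symbol is at least $\log2+2d_t\sigma_t$, where the independent signs $\sigma_t$ have mean $1/2$. The strong law for martingales gives, almost surely,

$$L(n)\ge n\log2+\frac12\sum_{t<n}d_t-O(1).\tag{A14}$$

It also shows that the frequency of zeros differs by $o(1)$ from the average of their conditional probabilities. Fix a sequence with these three properties.

If the sequence is not normal, then $\liminf\hat L_k(n)/n<\log2$ for some $k$. By (A14), the redundancy against depth $k$ is then linear along a subsequence.

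Suppose instead that it is normal. The conditional probability of a zero is $3/4$ when $d_t=0$, and at least $1/4$ otherwise. Hence the times with $d_t>0$ have lower density at least $1/2$.

Fix $M$. If $0<d_t\le M/t$, the selected context $s$ satisfies

$$n_t(s)+1\ge\frac t{2M},\qquad|S_t(s)|\le4M,$$

where $S_t(s)=n_t(1|s)-n_t(0|s)$. By normality, the first inequality confines $s$ to a fixed finite set for large $t$.

For each $s$, the second inequality holds on a set of times of density zero. To see this, let $f$ be its number of occurrences in a window of $r$ times. Then $f^2$ is at most the number of pairs $i,j$ in the window with $|S_i(s)-S_j(s)|\le8M$.

That number depends on only $r+|s|$ consecutive symbols. By normality, its average over windows tends to its expectation for fair coin tosses. This expectation is $o(r^2)$, by the central limit theorem for stationary ergodic martingale differences. The average of $f/r$ therefore tends to zero as $r\to\infty$.

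It follows that $d_t>M/t$ on a set of lower density at least $1/2$. So $\sum_{t<n}d_t\ge(M/2-o(1))\log n$ for every $M$. Since $\hat L_0(n)\le n\log2$, (A14) proves the theorem with $T$ the root. ∎

*Proof of Theorem 3:* In this proof contexts are written in time order. Concatenate $N$ blocks, each either *long*, $1100$, or *short*, $100$.

Let $M=\lfloor N^{1/100}\rfloor$ and $N_0=\lfloor N/M\rfloor$. The first $N_0$ blocks are long. Choose $m$ uniformly from $\{M+1,\dots,2M\}$, and make a uniformly chosen set of $m$ of the other blocks short.

At depth two, only the context $01$ is followed by both symbols. Thus $\hat L_2=Nh(m/N)$, where $h$ is the binary entropy. By Stirling's formula, the entropy of the random string is

$$\log M+E\log\binom{N-N_0}m=E\hat L_2+\tfrac12\log M-O(1).$$

By Jensen's inequality, any rule spends at least this much, on average, at the visits to $01$ after the first $N_0$ blocks.

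At the $j$th visit to any context of depth two, every choice of depth costs at least $1/(2j)$, apart from boundedly many $j$. For depths two and more this follows from (2). At depths zero and one, the estimates are close to $1/2$.

Apply this bound to the three deterministic contexts and to the first $N_0$ visits to $01$. Adding the entropy gives

$$E(L-\hat L_2)\ge2\log N-O(1).\tag{A15}$$

For $i\le M$, let $\pi_i$ be the mean probability that the rule uses depth two for the last symbol of the $i$th short block. Any other depth costs at least $c/i$ there, because the context $010$ has occurred only $i-1$ times. These $M$ symbols contributed only $O(1)$ to (A15).

If every $\pi_i\le3/4$, we may therefore add $(c/4)\log M$ to (A15). This proves the claim with $K=4$.

Otherwise, fix $i$ with $\pi_i>3/4$. Change the last symbol of the $i$th short block to 1, and end the string there, after $N'$ blocks. Let $T$ be the balanced tree of depth two with the context $10$ split, so that $K=5$. Then

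$$\hat L_T\le N'h(i/N')+\log M+1.$$

Given $m$, the short blocks are distributed as independent trials of probability $m/(N-N_0)$, conditioned on an event of probability at least $c/\sqrt M$. Under such trials, $N_0$ initial long blocks would have probability at least a constant. Hence each truncated string has probability at most $C\sqrt M\,e^{-N'h(i/N')}$.

The mean cost at $01$ after the first $N_0$ blocks is thus at least $E[N'h(i/N')]-\frac12\log M-O(1)$. The first $N_0$ blocks cost at least $2\log N_0-O(1)$. The last symbol costs at least $\frac34\log N_0$ on average, since $10$ has never before been followed by a 1. Altogether,

$$E(L-\hat L_T)\ge\tfrac{11}4\log N_0-\tfrac32\log M-O(1)\ge2.7\log N$$

for large $N$. The strings have lengths between $4N_0$ and $4N$, and $2.7>5/2$. ∎
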